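\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Kol}{Kol}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Log-Normal Approximations of Deep Gaussian Processes with General Polynomial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a Deep Gaussian Process with polynomial kernels is approximated by a power of its first $m$ layers times a signed log-normal factor. For $m=1$ and monomial kernels after the first layer, this question was studied by Chernobrovkina and Gr\"unew\"alder. We correct their theorem and replace its bound by matching upper and lower bounds, which also hold in total variation. We then allow the kernel $\sigma^2(xy+b)^d$, $b>0$, $d\ge2$, in every layer, possibly with a stationary kernel added. Uniformly in the depth, the Kolmogorov error has exact order $\max(\lambda,d^{-3})^m$, where $\lambda<1$ is the rate at which the prior leaves bounded sets. The two regimes meet at a unique value of $\sigma$. The same exponential rate holds for the joint law at several inputs.
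\end{abstract}

\section{Introduction}
A deep Gaussian process (DGP) is a prior that is built by composing independent Gaussian processes (GPs) \cite{DL13}. The effect of depth on this prior has mostly been studied for stationary kernels. Degenerate behavior of deep compositions was reported by \cite{DUV14}. A Markov chain formulation was used by \cite{DUN18} to prove that, for Gaussian kernels with a large bandwidth, the samples become constant. Recently, \cite{KM26} located the exact bandwidth at which this happens and proved convergence to a non-Gaussian law below it.

Polynomial kernels behave differently, because the variance of a layer grows with its input. The closest work to ours is by Chernobrovkina and Gr\"unew\"alder \cite{CG25}. They consider $F_\ell=g_\ell\circ\dots\circ g_1$, where $g_1$ has a polynomial kernel and each later layer has a \emph{monomial} kernel $\sigma_i^2(xy)^{d_i}$. Such a DGP is a product of powers of independent Gaussian variables. From the Berry-Esseen Theorem they obtain an approximation $Se^Yg_1(x)^{c_1}$, with a random sign $S$ and a normal variable $Y$. Their bound on the Kolmogorov distance \cite[Thm 1]{CG25} is
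\begin{equation}\label{eq:old}
0.56\,\Bigl(\frac{\pi^2}{8}\sum_{i=2}^\ell c_i^2\Bigr)^{-3/2}\sum_{i=2}^\ell c_i^3\,E\bigl|\log|\sigma_iZ|\bigr|^3,\qquad Z\sim N(0,1).
\end{equation}
They name the extension to more kernels, in particular to kernels of infinite rank, as a main open problem.

That theorem needs a correction. It uses the exponents $c_i=d_{i+1}+\dots+d_\ell$, but degrees multiply under composition, and with these exponents the statement is false (Section \ref{sec:general}). The correct exponents are $c_i=d_{i+1}\cdots d_\ell$. For degrees $d_i\geq2$ they vary geometrically, and \eqref{eq:old} no longer tends to zero. Hence a convergent approximation is missing even for quadratic monomial kernels. For the usual polynomial kernel $\sigma^2(xy+b)^d$ there is the further difficulty that the DGP is not a product of independent factors.

We address both problems. We keep $m$ layers and approximate $F_\ell$ by $\tilde F=Se^YF_m^{c_m}$, so that $m=1$ is the corrected approximation of \cite{CG25}. Theorem \ref{thm:general} bounds the error for arbitrary kernels that are positive on the diagonal away from zero. In the setting of \cite{CG25} it gives, with an absolute constant $C$ and whenever $g_1(x)$ has positive variance,
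\[
\frac{\beta_1}{C}\le\sup_{t}\bigl|\Pr(F_\ell(x)\le t)-\Pr(\tilde F(x)\le t)\bigr|\le\frac{\beta_1}{3},
\qquad \beta_1=\frac{\sum_{i>m}c_i^3}{(\sum_{i\ge1}c_i^2)^{3/2}},
\]
and the total variation distance has the same order. For $m=1$ the upper bound is smaller than the corrected \eqref{eq:old} for all parameter values.

Our main result is Theorem \ref{thm:main}. When every layer has the kernel $\sigma^2(xy+b)^d$ with $b>0$ and $d\ge2$, it states that
\[
\sup_{x,t}\bigl|\Pr(F_\ell(x)\le t)-\Pr(\tilde F(x)\le t)\bigr|\asymp\max\bigl(\lambda(\sigma),d^{-3}\bigr)^m
\qquad\text{for all }1\le m<\ell.
\]
The function $\lambda$ decreases continuously and strictly from $1$ to $0$. For large $\sigma$ the error comes from the skewness of $\log|Z|$. For small $\sigma$ it comes from the rare samples that are still near zero after $m$ layers. The theorem also holds when a Mat\'ern or Gaussian kernel is added to the polynomial kernel, so it covers kernels of infinite rank. Theorem \ref{thm:joint} gives the same exponential rate for joint laws.

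Parts of this picture have relatives outside the DGP literature. Layers of degree one form a random affine recursion, and the log-normal limit of such recursions in the explosive regime is known \cite{HW11}; there our contribution is the rate. Quantitative normal approximations for products of Gaussian matrices are given in \cite{HP21}. Compositions of random polynomials are studied in complex dynamics \cite{FS91}, and exponential bounds on escape times are used by \cite{LZ22} for random quadratic maps. Our tools are Esseen's Fourier method \cite[Ch.~XVI]{FEL71}, a term-by-term replacement in the manner of Lindeberg, and Fekete's subadditivity lemma. The form of the approximation is due to \cite{CG25}.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:prod} treats products of independent Gaussian variables. Section \ref{sec:dgp} transfers the estimates to DGPs, first for general kernels, then for degree one, and then for higher degrees. Section \ref{sec:disc} discusses what remains open. Appendix \ref{app:density} proves a density estimate, and Appendix \ref{app:more} covers wide layers and layers with different parameters.

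\subsection{Preliminaries}\label{sec:prelim}
Let $g_1,\dots,g_\ell$ be independent, jointly measurable, zero mean GPs on $\R$ with kernels $k_1,\dots,k_\ell$, and let $F_j=g_j\circ\dots\circ g_1$. To each layer $i\ge2$ we attach a scale $\sigma_i>0$ and an integer degree $d_i\ge1$. For $1\le m<\ell$ put
\[
c_i=\prod_{j=i+1}^\ell d_j,\qquad s_j^2=\sum_{i=j}^\ell c_i^2,\qquad T=\sum_{i=m+1}^\ell c_i^3,\qquad \beta_j=\frac{T}{s_j^3},
\]
where $c_\ell=1$. Throughout, $Z$ is standard normal. The variable $\log|\sigma Z|$ has variance $\pi^2/8$ and mean $\log(\sigma/\sigma_*)$, where $\sigma_*=e^{(\gamma+\log2)/2}$ and $\gamma$ is Euler's constant. Our approximation is
\[
\tilde F=Se^YF_m^{c_m},\qquad Y\sim N\Bigl(\sum_{i>m}c_i\log\frac{\sigma_i}{\sigma_*},\ \frac{\pi^2}{8}s_{m+1}^2\Bigr),
\]
where $S$ is uniform on $\{-1,1\}$, and $S$, $Y$ and the layers are independent.

We write $\Kol$ for the supremum distance between distribution functions and $\TV$ for the total variation distance, so that $\Kol\le\TV$. The errors of interest are
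\[
\Delta(x)=\Kol(F_\ell(x),\tilde F(x)),\qquad \Delta_{\TV}(x)=\TV(F_\ell(x),\tilde F(x)).
\]
A symmetric variable without an atom at zero has a uniform sign that is independent of its modulus. For two such variables it follows that
\begin{equation}\label{eq:sym}
\begin{aligned}
\Kol(A,A')&=\tfrac12\Kol(\log|A|,\log|A'|),\\ \TV(A,A')&=\TV(\log|A|,\log|A'|).
\end{aligned}
\end{equation}
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Sections \ref{sec:prod} and \ref{sec:general} the constant is absolute unless stated otherwise. Later it may depend on the kernel, but never on $m$, $\ell$ or the inputs.

\section{Products of Powers of Gaussian Random Variables}\label{sec:prod}
Let $Z_1,\dots,Z_\ell$ be independent standard normal variables, let $\sigma_1>0$ be arbitrary, and put $\eta_i=\log|\sigma_iZ_i|$. With $Y$ independent of the $Z_i$, we compare
\[
U_j=\sum_{i=j}^\ell c_i\eta_i\qquad\text{and}\qquad \tilde U_j=\sum_{i=j}^mc_i\eta_i+Y\quad(j\le m+1).
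\]
Let $q_j$ be the density of $U_j$ and let $H_j(u)=\Pr(U_j\le u)-\Pr(\tilde U_j\le u)$. The terms that the two sums share smooth out their difference, and we need to quantify this effect.

We have $E|Z|^{\ii t}=2^{\ii t/2}\Gamma((1+\ii t)/2)/\sqrt\pi$. By the Weierstrass product for $\Gamma$, the characteristic function of $\eta_i-E\eta_i$ is $e^{\psi(t)}$, where
\begin{equation}\label{eq:psi}
\psi(t)=\sum_{k\ge0}\Bigl(\frac{\ii t}{2k+1}-\log\Bigl(1+\frac{\ii t}{2k+1}\Bigr)\Bigr).
\end{equation}
Termwise differentiation gives $\psi'(0)=0$, $\psi''(0)=-\pi^2/8$ and $\psi'''(0)=\ii\kappa$, with $\kappa=7\zeta(3)/4<2.104$. It also shows that every derivative of order at least two has its largest modulus at zero. Hence $r(t)=\sum_{i>m}(\psi(c_it)+\pi^2c_i^2t^2/16)$ satisfies
\begin{equation}\label{eq:r}
|r(t)|\le\frac{\kappa T|t|^3}{6},\qquad |r'(t)|\le\frac{\kappa Tt^2}{2},\qquad
\Bigl|r(t)-\frac{\ii\kappa Tt^3}{6}\Bigr|\lesssim Ts_{m+1}t^4 .
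\end{equation}

\subsection{Upper Bounds by Fourier Inversion}
Fix $j$. Subtract the common mean from $U_j$ and $\tilde U_j$, and rescale the weights so that $s_j=1$ and $T=\beta_j$. The characteristic functions are then $\varphi=e^\Psi$ and $\tilde\varphi=e^{\Psi-r}$, where $\Psi(t)=\sum_{i\ge j}\psi(c_it)$. Since $\log(1+a)\le a$, we have $\operatorname{Re}r\ge0$ and so $|\tilde\varphi|\le|\varphi|$. Moreover,
\[
|\varphi(t)|^{-2}=\prod_{k\ge0}\prod_{i\ge j}\Bigl(1+\frac{c_i^2t^2}{(2k+1)^2}\Bigr)
\ge\prod_{k\ge0}\Bigl(1+\frac{t^2}{(2k+1)^2}\Bigr)=\cosh\frac{\pi t}{2}.
\]
Thus $|\varphi(t)|\le w(t):=\sqrt2e^{-\pi|t|/4}$. The inequality $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ now gives
\begin{equation}\label{eq:cf}
|\varphi(t)-\tilde\varphi(t)|\le\frac{\kappa}{6}\beta_j|t|^3w(t).
\end{equation}
Let $J_p=\pi^{-1}\int_0^\infty t^pw(t)\,dt=\sqrt2\,p!\,(4/\pi)^{p+1}/\pi$. Fourier inversion yields
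\[
\|q_j\|_\infty\le J_0<0.58,\quad \|H_j\|_\infty\le\frac{\kappa J_2}{6}\beta_j<0.66\beta_j,\quad
\|H_j'\|_\infty\le\frac{\kappa J_3}{6}\beta_j<2.5\beta_j,
\]
and in the same way $\|H_j''\|_\infty\lesssim\beta_j$.

Next, $(\varphi-\tilde\varphi)'=\Psi'(\varphi-\tilde\varphi)+r'\tilde\varphi$ and $|\Psi'(t)|\le\pi^2|t|/8$. By \eqref{eq:r} and \eqref{eq:cf},
\[
|\varphi|+|\varphi'|\lesssim e^{-|t|/4},\qquad |\varphi-\tilde\varphi|+|(\varphi-\tilde\varphi)'|\lesssim\beta_je^{-|t|/4}.
\]
Inverting $(\varphi-\tilde\varphi)'$ gives $|uH_j'(u)|\lesssim\beta_j$. The Cauchy-Schwarz inequality and Plancherel's identity give $\|f\|_1\lesssim\|\hat f\|_2+\|(\hat f)'\|_2$, which we apply to $f=q_j'$, $H_j'$ and $H_j''$. Undoing the normalization proves the following.

\begin{lemma}\label{lem:upper}
For $j\le\ell$ we have $\|q_j\|_\infty\le2/(3s_j)$ and $\|q_j'\|_1\lesssim1/s_j$. For $j\le m+1$ we have $\|H_j\|_\infty\le2\beta_j/3$, $\|H_j'\|_\infty\le5\beta_j/(2s_j)$ and
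\[
\|H_j'\|_1+s_j\|H_j''\|_1+s_j^2\|H_j''\|_\infty+\sup_u|(u-EU_j)H_j'(u)|\lesssim\beta_j.
\]
\end{lemma}

\subsection{A One-Sided Lower Bound}
The skewness of $\log|Z|$ produces an error of a definite sign. Write $V=U_{m+1}$. Let $M$ be independent of $V$ and $Y$, and suppose that $E|M-a|\le B$ for some $a\in\R$ and some $B\ge s_{m+1}$. Center $V$ and $Y$, subtract $a$ from $M$, and rescale so that $B=1$. Then $T\le1$. For $|t|\le1$, the characteristic functions satisfy $\varphi_{M+Y}(t)=1+O(|t|)$, and \eqref{eq:r} gives
\[
\varphi_{M+V}(t)-\varphi_{M+Y}(t)=\varphi_{M+Y}(t)(e^{r(t)}-1)=\frac{\ii\kappa Tt^3}{6}+O(Tt^4).
\]
For $|t|>1$ the same estimate follows from \eqref{eq:cf} with $j=m+1$. Take an independent $Z$ and $\theta>0$. The inversion formula for distribution functions shows that
\begin{align*}
&\Pr(M+Y\le\theta Z)-\Pr(M+V\le\theta Z)\\
&\quad=\frac1\pi\int_0^\infty\operatorname{Im}(\varphi_{M+V}-\varphi_{M+Y})(t)\,e^{-\theta^2t^2/2}\,\frac{dt}{t}
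=T\Bigl(\frac{\kappa}{6\sqrt{2\pi}\,\theta^3}+O(\theta^{-4})\Bigr).
\end{align*}
We fix $\theta$ as a large absolute constant. The left side is an average of differences of distribution functions, so in the original scale we obtain the next lemma.

\begin{lemma}\label{lem:lower}
For $M$ and $B$ as above,
$\sup_u\bigl(\Pr(M+Y\le u)-\Pr(M+U_{m+1}\le u)\bigr)\gtrsim T/B^3$.
\end{lemma}

\section{Approximation of Deep Gaussian Processes}\label{sec:dgp}
At a single input, a DGP depends on its kernels only through their diagonals. We use this to write its logarithm as one of the sums of Section \ref{sec:prod}, plus corrections that each depend only on earlier layers.

\subsection{DGPs with General Kernels}\label{sec:general}
Fix $x$ with $k_1(x,x)>0$, and assume that $k_i(y,y)>0$ for $y\ne0$ and $i\ge2$. Put $F_0(x)=x$ and
\[
Z_i=F_i(x)\big/k_i(F_{i-1}(x),F_{i-1}(x))^{1/2}.
\]
Given the earlier layers, $Z_i$ is standard normal. So $Z_1,\dots,Z_\ell$ are independent, and we use them in Section \ref{sec:prod} with $\sigma_1=k_1(x,x)^{1/2}$. For $i\geq 2$, the deviation of layer $i$ from a monomial layer is measured by
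\[
\delta_i(y)=\frac12\log\frac{k_i(y,y)}{\sigma_i^2y^{2d_i}},\qquad \varepsilon_i=E\bigl|\delta_i(F_{i-1}(x))\bigr|.
\]
We abbreviate $\delta_i=\delta_i(F_{i-1}(x))$ and $L_i=\log|F_i(x)|$. Then
\begin{equation}\label{eq:rec}
L_1=\eta_1,\qquad L_i=d_iL_{i-1}+\delta_i+\eta_i .
\end{equation}
We insert the corrections $\delta_i$ one at a time. Let $W_j=c_jL_j+U_{j+1}$, with $U_{\ell+1}=0$, and for $j\le m$ let $\tilde W_j=c_jL_j+\tilde U_{j+1}$. The end points are $W_1=U_1$, $\tilde W_1=\tilde U_1$, $W_\ell=L_\ell$ and $\tilde W_m=\log|\tilde F(x)|$. With $A_j=c_{j-1}L_{j-1}$, equation \eqref{eq:rec} gives
\[
W_{j-1}=A_j+U_j,\qquad W_j=A_j+c_j\delta_j+U_j,
\]
and the same identities hold with tildes. The pair $(A_j,\delta_j)$ is a function of $Z_1,\dots,Z_{j-1}$, so it is independent of $U_j$ and $\tilde U_j$. Conditioning on it shows that
\begin{equation}\label{eq:late}
\Kol(W_\ell,W_m)\le\sum_{j>m}c_j\varepsilon_j\|q_j\|_\infty .
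\end{equation}
For the first $m$ layers we follow the difference $G_j(u)=\Pr(W_j\le u)-\Pr(\tilde W_j\le u)$. The same conditioning gives
\begin{equation}\label{eq:early}
G_m=H_1+\sum_{j=2}^mD_j,\qquad D_j(u)=E\bigl(H_j(u-A_j-c_j\delta_j)-H_j(u-A_j)\bigr),
\end{equation}
and $\|D_j\|_\infty\le c_j\varepsilon_j\|H_j'\|_\infty$. For total variation we use $\|f(\cdot-a)-f\|_1\le|a|\|f'\|_1$, which gives
\[
2\TV(W_\ell,\tilde W_m)\le\|H_1'\|_1+\sum_{j=2}^mc_j\varepsilon_j\|H_j''\|_1+\sum_{j>m}c_j\varepsilon_j\|q_j'\|_1 .
\]
All the norms that appear here are bounded in Lemma \ref{lem:upper}.

For a lower bound, suppose that the functions $\delta_i$ are non-negative. Then $L_\ell\ge M+U_{m+1}$, where $M=c_mL_m=\sum_{i\le m}c_i\eta_i+\sum_{i=2}^mc_i\delta_i$. Therefore
\[
\Pr(\tilde W_m\le u)-\Pr(L_\ell\le u)\ge\Pr(M+Y\le u)-\Pr(M+U_{m+1}\le u).
\]
Lemma \ref{lem:lower} applies with $a=\sum_{i\le m}c_iE\eta_i$ and $B=2s_1+\sum_{i=2}^mc_i\varepsilon_i$. Both $F_\ell(x)$ and $\tilde F(x)$ are symmetric, so \eqref{eq:sym} completes the proof of our first theorem.

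\begin{theorem}\label{thm:general}
Let $1\le m<\ell$ and $k_1(x,x)>0$, and let $k_i(y,y)>0$ for $y\ne0$ and $i\ge2$. Then
\begin{equation}\label{eq:thm1}
\Delta(x)\le\frac13\beta_1+\frac54\sum_{j=2}^m\varepsilon_j\frac{c_j}{s_j}\beta_j+\frac13\sum_{j=m+1}^\ell\varepsilon_j\frac{c_j}{s_j},
\end{equation}
and $\Delta_{\TV}(x)$ is at most an absolute constant times the right side. If $k_i(y,y)\ge\sigma_i^2y^{2d_i}$ for all $y$ and all $i\ge2$, then also
\[
\Delta(x)\gtrsim T\Bigl(s_1+\sum_{j=2}^mc_j\varepsilon_j\Bigr)^{-3}.
\]
\end{theorem}

\paragraph{Example (monomial kernels).} In the setting of \cite{CG25} all $\varepsilon_j$ vanish. For arbitrary degrees and scales we get
\[
\Delta(x)\asymp\Delta_{\TV}(x)\asymp\beta_1,\qquad \Delta(x)\le\beta_1/3.
\]
For $m=1$ the corrected bound \eqref{eq:old} is at least $0.56\beta_2$, by Jensen's inequality, and $\beta_2>\beta_1$. When all degrees are two and $\ell\to\infty$, the quantity $0.56\beta_2$ tends to about $0.416$, while $\beta_1/3$ tends to about $0.031$. For a fixed common degree $d\ge2$ the error is of order $d^{-3m}$. It therefore tends to zero if and only if $m\to\infty$.

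We can also see that the additive exponents printed in \cite[Thm 1]{CG25} cannot be kept. Take $k_i(x,y)=(xy)^2$ for all $i$, and $x=1$. With the exponents $2(\ell-i)$ the bound \eqref{eq:old} tends to zero, and the log-modulus of the proposed approximation is $O(\ell^2)$ in probability. That approximation gives the interval $(e^{-\ell^3},e^{\ell^3}]$ a probability that tends to $1/2$. By Lemma \ref{lem:upper}, the density of $\log|F_\ell(1)|$ is at most $2^{1-\ell}$, so under the DGP the probability tends to zero. The lower limit of the Kolmogorov distance is thus at least $1/4$.

\subsection{DGPs with Affine Kernels}
For the rest of Section \ref{sec:dgp}, all layers have the kernel
\begin{equation}\label{eq:class}
k(x,y)=\sigma^2\bigl((xy)^d+k_0(x,y)\bigr),\qquad k_0(y,y)=\sum_{i=0}^{d-1}a_iy^{2i},
\end{equation}
where $k_0$ is a continuous kernel, $a_0>0$ and all $a_i\ge0$. This class contains $\sigma^2(xy+b)^d$ for $b>0$, and it is closed under adding a continuous stationary kernel. We take $\sigma_i=\sigma$ and $d_i=d$ for $i\ge2$, and write $v(y)=k(y,y)^{1/2}$. All the functions $\delta_i$ are then equal to one function $\delta\ge0$.

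We begin with $d=1$ and $m=1$. Here $c_j=1$ and $s_j^2=\ell-j+1$. If $\sigma>\sigma_*$, then $E\log|\sigma Z|>0$, so $\vartheta=E|\sigma Z|^{-\theta}<1$ for some small $\theta\in(0,1)$. We have $\delta(y)=\frac12\log(1+a_0/y^2)\lesssim|y|^{-\theta}$ and $|F_j(x)|\ge\sqrt{a_0}\prod_{i\le j}|\sigma Z_i|$. Hence $\varepsilon_j\lesssim\vartheta^j$, and both bounds of Theorem \ref{thm:general} are of order $\ell^{-1/2}$.

If $\sigma\le\sigma_*$, then $Y$ has non-positive mean and diverging variance. So $\liminf_\ell\Pr(|\tilde F(x)|\le t)\ge1/2$ for each $t>0$. On the other hand, conditioning on $F_{\ell-1}(x)$ gives $\Pr(|F_\ell(x)|\le t)\le t/v(0)$. Letting $t\to0$ yields the second half of the following dichotomy.

\begin{corollary}
Let $d=m=1$ in \eqref{eq:class}. If $\sigma>\sigma_*$, then $\Delta(x)\asymp\Delta_{\TV}(x)\asymp\ell^{-1/2}$ uniformly in $x$. If $\sigma\le\sigma_*$, then $\liminf_\ell\Delta(x)\ge1/4$ for every $x$.
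\end{corollary}

\subsection{DGPs with Polynomial Kernels of Higher Degree}\label{sec:poly}
Now let $d\ge2$. The corrections $\delta_j$ matter only while the DGP is of moderate size. The next lemma, which is proved in Appendix \ref{app:density}, says how likely this is.

\begin{lemma}\label{lem:density}
There is $\lambda\in(0,1)$ such that the density $p_n(x,\cdot)$ of $|F_n(x)|$ satisfies
\[
\frac{\lambda^n}{v(x)}\,e^{-z^2/(2v(0)^2)}\lesssim p_n(x,z)\lesssim\frac{\lambda^n}{v(x)}\qquad(n\ge1,\ x\in\R,\ z\ge0).
\]
For fixed $d$ and $k_0$, the map $\sigma\mapsto\lambda$ is a continuous, strictly decreasing bijection from $(0,\infty)$ to $(0,1)$, and
\begin{equation}\label{eq:lambda}
E\,\frac{v(0)}{v(v(0)Z)}\le\lambda\le\sqrt{\frac2\pi}\int_0^\infty\frac{dy}{v(y)}.
\end{equation}
\end{lemma}

Put $\rho=\max(\lambda,d^{-3})$. We have $c_j=d^{\ell-j}\asymp s_j$ and $\beta_j\asymp d^{-3(m-j)}$, so $\lambda^j\beta_j\lesssim\rho^m$ for $j\le m$. We need two consequences of the lemma. First, $\delta(z)$ is $O(z^{-2})$ at infinity and $O(|\log z|)$ at zero. Thus $\delta(z)(1+\delta(z)+|\log z|)$ is integrable on $(0,\infty)$, and
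\begin{equation}\label{eq:eps}
\varepsilon_j\le E\bigl(\delta_j(1+\delta_j+|L_{j-1}|)\bigr)\lesssim\lambda^j .
\end{equation}
Second, let $\Theta=\sum_{i=1}^nd^{-i}\eta_{j+i}$ with $j\ge1$ and $n\ge0$. Since $2d^{-i}\le1$, Jensen's inequality gives $Ee^{-\Theta}\le\prod_i(E|\sigma Z|^{-1/2})^{2d^{-i}}\lesssim1$. As $\Theta$ is independent of $L_j$,
\begin{equation}\label{eq:small}
\Pr(L_j+\Theta\le1)\lesssim\lambda^jEe^{-\Theta}\lesssim\lambda^j .
\end{equation}
The same holds with $Y/c_m$ in place of $\Theta$, because this normal variable has bounded mean and variance.

\paragraph{The upper bound.} Theorem \ref{thm:general} and \eqref{eq:eps} give
\[
\Delta_{\TV}(x)\lesssim\sum_{j=1}^m\lambda^jd^{-3(m-j)}+\sum_{j>m}\lambda^j .
\]
This is $O(\rho^m)$ if $\lambda\ne d^{-3}$, and $O(m\rho^m)$ if $\lambda=d^{-3}$.

For the Kolmogorov distance the factor $m$ can be removed, because the terms $D_j$ in \eqref{eq:early} vary on different scales. Lemma \ref{lem:upper} gives
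\[
\|D_j'\|_\infty\le c_j\varepsilon_j\|H_j''\|_\infty\lesssim\rho^m/c_j.
\]
Since $|EU_j|\lesssim c_j$ for $j\ge2$, it also gives $|uH_j'(u-a)|\lesssim\beta_j(1+|a|/c_j)$ for all $u$ and $a$. We apply this for $a$ between $A_j$ and $A_j+c_j\delta_j$, where $|a|/c_j\le d|L_{j-1}|+\delta_j$. With \eqref{eq:eps} we find $|D_j(u)|\lesssim\rho^mc_j/|u|$. For $u>0$ the two estimates combine to
\[
|G_m(u)-G_m(-u)|\lesssim\beta_1+\rho^m\sum_{j=2}^m\min\Bigl(\frac{u}{c_j},\frac{c_j}{u}\Bigr)\lesssim\rho^m,
\]
since the $c_j$ form a geometric sequence. On the negative half-line, \eqref{eq:small} with $j=m$ gives
\[
|G_m(-u)|\le\max\bigl(\Pr(W_m\le0),\Pr(\tilde W_m\le0)\bigr)\lesssim\lambda^m\qquad(u\ge0).
\]
Hence $\|G_m\|_\infty\lesssim\rho^m$. Together with \eqref{eq:late}, this shows that $\Delta(x)\lesssim\rho^m$ for every $\sigma$.

\paragraph{The lower bound.} By \eqref{eq:eps} we have $\sum_jc_j\varepsilon_j\lesssim s_1$, so Theorem \ref{thm:general} gives $\Delta(x)\gtrsim d^{-3m}$. To obtain the other rate, choose a constant $C_0\ge0$ with $EY\le C_0c_m$, and let $0<t<1$. If $Y\le EY$ and $|F_m(x)|\le e^{-C_0}\sqrt t$, then $|\tilde F(x)|\le t^{c_m/2}\le t$, as $c_m\ge2$. Lemma \ref{lem:density} therefore shows that
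\[
\Pr(|\tilde F(x)|\le t)\gtrsim\sqrt t\,\frac{\lambda^m}{v(x)},\qquad \Pr(|F_\ell(x)|\le t)\lesssim t\,\frac{\lambda^m}{v(x)},
\]
with constants that do not depend on $t$. A small fixed $t$ gives $\Delta(x)\gtrsim\lambda^m/v(x)$. We have now proved the main result.

\begin{theorem}\label{thm:main}
Let all layers have the kernel \eqref{eq:class} with $d\ge2$. Let $\lambda$ be as in Lemma \ref{lem:density} and let $\rho=\max(\lambda,d^{-3})$. There is a constant $C$, which depends only on the kernel, such that for all $1\le m<\ell$ and $x\in\R$,
\[
\frac1C\Bigl(d^{-3m}+\frac{\lambda^m}{(1+|x|)^d}\Bigr)\le\sup_{t\in\R}\bigl|\Pr(F_\ell(x)\le t)-\Pr(Se^YF_m(x)^{c_m}\le t)\bigr|\le C\rho^m .
\]
There is a unique $\sigma_c$ with $\lambda(\sigma_c)=d^{-3}$. The error $\sup_x\Delta(x)$ is of exact order $\lambda(\sigma)^m$ for $\sigma\le\sigma_c$, and of exact order $d^{-3m}$ for $\sigma\ge\sigma_c$. The same bounds hold in total variation, except that at $\sigma=\sigma_c$ the upper bound is $Cm\rho^m$.
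\end{theorem}

\paragraph{Example ($k(x,y)=\sigma^2(xy+1)^2$).} Here $v(y)=\sigma(1+y^2)$. Using $\int_0^\infty(1-e^{-z^2/(2\sigma^2)})z^{-2}\,dz=\sqrt{\pi/2}/\sigma$ in the lower bound of \eqref{eq:lambda}, we get
\[
\frac{\sqrt{\pi/2}}{\sigma}-\frac1{\sigma^2}\le\lambda\le\frac{\sqrt{\pi/2}}{\sigma}.
\]
Comparison with $1/8$ gives $9<\sigma_c<10.1$. This transition concerns the accuracy of the approximation, and the prior does not collapse on either side of it. Indeed, Lemma \ref{lem:density} and the Borel-Cantelli Lemma show that $|F_\ell(x)|\to\infty$ almost surely, for every $x$ and every $\sigma>0$.

\subsection{Joint Approximation at Several Inputs}
We keep the assumptions of Theorem \ref{thm:main} and consider inputs $x_1,\dots,x_N$ and thresholds $t_1,\dots,t_N$. One pair $(S,Y)$ now has to serve all inputs. We realize the layers as $g_i(y)=\sigma(\xi_iy^d+g_i^0(y))$, where $\xi_i$ is standard normal and $g_i^0$ is an independent GP with kernel $k_0$. Put
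\[
R=8\rho^{-3m},\qquad\epsilon=R^{-1/3}\le\tfrac12,\qquad \tau=\inf\{j\ge1:\min_a|F_j(x_a)|\ge R\}.
\]
We show that the layers after $\tau$ may be replaced by their leading terms.

Fix $j<m$ and condition on $g_1,\dots,g_j$, on the event $\{\tau=j\}$. Define $\bar F_j=F_j$ and $\bar F_i=\sigma\xi_i\bar F_{i-1}^d$ for $i>j$. At a fixed input $x_a$, which we suppress, write $F_i=\sigma\xi_iF_{i-1}^d(1+e_i)$. Given $F_{i-1}=y$, the variable $e_i$ is Cauchy with scale $k_0(y,y)^{1/2}/|y|^d$. This scale is $O(1/|y|)$ for $|y|\ge1$, so for all $y\neq0$,
\[
\Pr(|e_i|>\epsilon\mid F_{i-1}=y)\lesssim(\epsilon|y|)^{-1/2}.
\]
A positive variable $X$ with density at most $K$ satisfies $EX^{-1/2}\le2\sqrt K$. Lemma \ref{lem:density} thus gives $E|F_{j+n}|^{-1/2}\lesssim(\lambda^n/R)^{1/2}$ for $n\ge1$, and this is clear for $n=0$. Summing over $i$, we find that all $|e_i|\le\epsilon$, outside an event of probability $O((\epsilon R)^{-1/2})=O(\epsilon)$. When all $|e_i|\le\epsilon$, the ratio
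\[
F_i/\bar F_i=\prod_{h=j+1}^i(1+e_h)^{d^{i-h}}
\]
is positive, and its logarithm is at most $2\epsilon d^{i-j}$ in modulus.

Replacing $F_\ell$ by $\bar F_\ell$, or $\tilde F$ by $Se^Y\bar F_m^{c_m}$, then preserves the sign and moves the log-modulus by at most $2\epsilon c_j$. The log-modulus of each replacement contains the independent summand $c_{j+1}\log|\xi_{j+1}|$, so its density is $O(1/c_j)$. Hence each replacement changes the outcome of the comparison with $t_a$ with probability $O(\epsilon)$. The total cost over all inputs is $O(N\epsilon)$.

Both replaced vectors are symmetric scalar multiples of the fixed vector $(F_j(x_a)^{c_j})_{a\le N}$. The log-moduli of the two scalars have the laws of $U_{j+1}$ and $\tilde U_{j+1}$. By Lemma \ref{lem:upper}, the total variation distance between the vectors is $O(d^{-3(m-j)})$. On $\{\tau\ge m\}$ we bound the error by one. The two joint distribution functions therefore differ by at most a constant times
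\begin{equation}\label{eq:joint}
N\epsilon+\sum_{j=1}^md^{-3(m-j)}\Pr(\tau\ge j).
\end{equation}

It remains to bound $\tau$. Let $n$ be the least integer with $d^n\ge\log R$. Since $\delta\ge0$, we have $L_{j+n}\ge d^n(L_j+\Theta)$, with $\Theta$ as in \eqref{eq:small}. A union bound gives $\Pr(\tau>j+n)\lesssim N\lambda^j$ for $j\ge1$. Consequently $\Pr(\tau\ge j)\lesssim N\rho^{j-n}$ for all $j\geq 1$, the case $j\le n+1$ being trivial. Finally, $\rho^{-n}\le d^{3n}\le(d\log R)^3\lesssim m^3$ and $\epsilon=\rho^m/2$. Inserting these bounds into \eqref{eq:joint} proves our last theorem.

\begin{theorem}\label{thm:joint}
Under the assumptions of Theorem \ref{thm:main}, for all $1\le m<\ell$, all $N\ge1$ and all real $x_1,\dots,x_N,t_1,\dots,t_N$,
\[
\bigl|\Pr(F_\ell(x_a)\le t_a\text{ for all }a)-\Pr(\tilde F(x_a)\le t_a\text{ for all }a)\bigr|\le CNm^4\rho^m,
\]
where $C$ depends only on the kernel. By Theorem \ref{thm:main}, $\rho$ cannot be replaced by a smaller number.
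\end{theorem}

\section{Discussion}\label{sec:disc}
For degrees of at least two, the early layers of a polynomial DGP are not averaged out, and they determine its law up to a small error. To reproduce the joint distribution function at $N$ inputs with accuracy $\epsilon$, it suffices to keep $O(\log(N/\epsilon))$ layers, however deep the DGP is. The remaining layers contribute a power and one signed log-normal factor.

Several questions remain. We do not know whether the factor $m$ is needed in total variation at $\sigma=\sigma_c$, or how far the factor $Nm^4$ in Theorem \ref{thm:joint} can be reduced. Our lower bounds concern the approximation $\tilde F$ and do not exclude better approximations of another form. Finally, Theorem \ref{thm:general} extends to all widths (Appendix \ref{app:more}), but we have proved Theorems \ref{thm:main} and \ref{thm:joint} only for scalar layers.

\appendix
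\section{The Density of a DGP near Zero}\label{app:density}
We prove Lemma \ref{lem:density}. On $[0,\infty)$ the function $v$ is positive and increasing, and $1/v$ is integrable because $d\ge2$. The variables $X_n=|F_n(x)|$ form the Markov chain $X_n=v(X_{n-1})|Z_n|$, with transition density
\[
p(y,z)=\sqrt{2/\pi}\;v(y)^{-1}e^{-z^2/(2v(y)^2)},\qquad y,z\ge0.
\]
Let $p_n$ be the $n$-step density, and put
\[
f_n(y)=p_n(y,0)=\sqrt{2/\pi}\,E\bigl(v(X_{n-1})^{-1}\mid X_0=y\bigr),\quad h_n=f_n(0),\quad I_n=\int_0^\infty f_n,
\]
with $I_0=1$. Running the chain from two starting points with the same $Z_n$ shows that $f_n$ is non-increasing.

\subsection{The Exponential Rate}
The transition density satisfies $e^{-z^2/(2v(0)^2)}f_1(y)\le p(y,z)\le f_1(y)$ and $p(y,z)\ge p(0,z)v(0)/v(y)$. Applying these inequalities in the last or the first step of the chain gives
\begin{gather}
e^{-z^2/(2v(0)^2)}f_n(y)\le p_n(y,z)\le f_n(y),\label{eq:a1}\\
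\frac{v(0)}{v(y)}\,h_n\le f_n(y)\le f_1(y)I_{n-1}.\label{eq:a2}
\end{gather}
In particular $I_n\le I_1^n<\infty$. Let $\alpha=\int_0^\infty e^{-z^2/(2v(0)^2)}v(0)/v(z)\,dz$. From $h_{n+k}=\int p_n(0,z)f_k(z)\,dz$ we obtain
\begin{equation}\label{eq:a3}
\alpha h_nh_k\le h_{n+k}\le h_nI_k\qquad(n,k\ge1).
\end{equation}
Let $\omega(Q)=\int_Q^\infty f_1$, which tends to zero as $Q\to\infty$. Monotonicity of $f_k$ and \eqref{eq:a2} give $I_k\le Qh_k+\omega(Q)I_{k-1}$. Choose $Q$ with $\omega(Q)\le\alpha h_1/2$. Since $h_k\ge\alpha h_1h_{k-1}$, it follows that
\[
\frac{I_k}{h_k}\le Q+\frac12\,\frac{I_{k-1}}{h_{k-1}}\qquad(k\ge2).
\]
Thus $I_k\le Kh_k$ for a constant $K$, and \eqref{eq:a3} also gives $I_k\ge\alpha h_k$. By \eqref{eq:a3}, the sequence $(\alpha h_n)$ is supermultiplicative and $(Kh_n)$ is submultiplicative. Fekete's lemma shows that $\lambda=\lim h_n^{1/n}$ exists and that
\[
\alpha h_n\le\lambda^n\le Kh_n .
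\]
Hence $h_n\asymp I_n\asymp\lambda^n$, and \eqref{eq:a1} and \eqref{eq:a2} give the density bounds. We also have $\alpha h_1\le\lambda\le I_1$, which is \eqref{eq:lambda}. Since $h_n\le h_1$, we have $\lambda\le1$.

\subsection{Dependence on $\sigma$}
Let $\theta>1$, and mark by a hat the quantities that belong to the scale $\theta\sigma$. From $\hat p\ge p/\theta$ we get $\hat\lambda\ge\lambda/\theta$. In the other direction, $f_k(z)\ge f_k(\theta z)$, so for any $Q>0$,
\begin{align*}
f_{k+1}(y)-\int_0^\infty\hat p(y,z)f_k(z)\,dz&=\int_0^\infty p(y,z)\bigl(f_k(z)-f_k(\theta z)\bigr)dz\\
&\ge f_1(y)e^{-Q^2/(2v(0)^2)}\int_0^Q\bigl(f_k(z)-f_k(\theta z)\bigr)dz\\
&\ge f_1(y)e^{-Q^2/(2v(0)^2)}\bigl((1-\theta^{-1})I_k-\omega(Q)I_{k-1}\bigr).
\end{align*}
Because $I_{k-1}\asymp I_k$, we can fix $Q$ so that the last line is at least $\nu f_1(y)I_k\ge\nu f_{k+1}(y)$, with $\nu\in(0,1)$ independent of $k$ and $y$. Starting from $\hat f_1\le f_1$, induction gives $\hat f_n\le(1-\nu)^{n-1}f_n$. Therefore
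\[
\lambda/\theta\le\hat\lambda<\lambda .
\]
So $\lambda$ is continuous and strictly decreasing in $\sigma$. As $\lambda\le1$ for every $\sigma$, this forces $\lambda<1$. The lower bound in \eqref{eq:lambda} tends to one as $\sigma\to0$, by dominated convergence, and the upper bound is proportional to $1/\sigma$. This completes the proof. \qed

\section{Extensions to Other Architectures}\label{app:more}
\subsection{Layers of Arbitrary Width}
Let $g_i:\R^{n_{i-1}}\to\R^{n_i}$ have independent coordinates with kernel $k_i$, and let $n_\ell=1$. Read $|\cdot|$ as the Euclidean norm and $y^{2d_i}$ as $|y|^{2d_i}$, so that $Z_i$ is standard normal in $\R^{n_i}$. Put $\tilde F=Se^Y|F_m|^{c_m}$, where $Y$ is normal with the mean and variance of $U_{m+1}$, and redefine
\[
s_j^2=\sum_{i\ge j}c_i^2/n_i,\qquad T=\sum_{i>m}c_i^3/n_i^2 .
\]
Then Theorem \ref{thm:general} holds with other absolute constants in \eqref{eq:thm1}.

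The argument of Section \ref{sec:general} is unchanged, so we only need to check Section \ref{sec:prod}. For width $n$, the numbers $2k+1$ in \eqref{eq:psi} become $2k+n$. For $p=2,3,4$, the $p$-th derivative still has its largest modulus at zero, and that modulus is $(p-1)!\sum_k(2k+n)^{-p}\asymp n^{1-p}$. The third derivative at zero is a positive multiple of $\ii$. Since $c_i/n_i\le s_{m+1}$ for $i>m$, we have $T\le s_{m+1}^3$, and \eqref{eq:r} holds with a number $\kappa\asymp1$. Finally, for each integer $h\ge0$,
\[
\prod_{hn\le k<(h+1)n}\Bigl(1+\frac{t^2}{(2k+n)^2}\Bigr)\ge1+\frac{t^2}{9n(2h+1)^2}.
\]
This gives $|\varphi(t)|\le w(t/3)$ when $s_j=1$, and both lemmas follow as before, up to absolute constants.

\subsection{Layers with Different Parameters}
Return to scalar layers and let $k_i(x,y)=\sigma_i^2(xy+b_i)^{d_i}$. Assume that the degrees $d_i\ge2$ are bounded and that all $\sigma_i$ and $b_i$ lie in a compact subset of $(0,\infty)$. Then $k_i(y,y)^{1/2}\ge v(y):=\sigma(1+y^2)$ for some $\sigma>0$. Using the same $Z_n$, we get $|F_n(x)|\ge X_n$, where $X_n$ is the chain of Appendix \ref{app:density} for this $v$. The density of $|F_n(x)|$ is therefore at most $\sqrt{2/\pi}\,Ev(X_{n-1})^{-1}\lesssim\lambda^n$. Since $\int_0^\infty\delta_j(y)\,dy=\pi d_j\sqrt{b_j}/2$, we have $\varepsilon_j\lesssim\lambda^j$. Also $\beta_j\le8^{-(m-j)}$ for $j\le m$. Theorem \ref{thm:general} gives
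\[
\sup_x\Delta_{\TV}(x)\lesssim m\max(\lambda,1/8)^m\qquad\text{for all }1\le m<\ell .
\]

\end{document}
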